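# Global Energy-Time Optimal Control of Wheeled Mobile Robots with Symmetric Convex Costs and Speed Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the globally optimal maneuvers of a kinematic wheeled mobile robot that must reach a point of an obstacle-free plane, with free terminal heading and free final time. For a quadratic energy-time cost without input bounds, Kim and Singh solved the necessary conditions in closed form. Here a necessary and sufficient condition is proved for every positive, closed, convex, superlinear running cost that is finite near rest and even in each of the two velocities. This class includes wheel speed limits and nonsmooth energy models. An extremal is globally optimal exactly when the target is never on the line of the wheel axle at an intermediate time. The optimal path is unique unless the target starts on that line, in which case there are two. It is found by bisection of one scalar equation on a fixed interval. For the quadratic cost without input bounds, the problem with a constant but freely chosen forward velocity is also solved globally. Its solution is unique unless the target is directly behind the robot.

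## 1. Introduction

A battery-powered robot has to balance the duration of a maneuver against the energy it uses. A planner for this trade-off should respect the limits of the motors, and it should return the best maneuver rather than an arbitrary stationary one. Both requirements are difficult because the problem is nonconvex.

Kim and Singh [1] minimized a weighted sum of time and quadratic energy for the unicycle model with free terminal heading. They expressed the extremals through Jacobi elliptic functions and reduced the boundary conditions to two nonlinear equations, or three when the linear velocity is constant. Their inputs are unconstrained. They do not determine how many solutions the equations have or which solution is a global minimizer. Their later study of a circular obstacle [2] also uses necessary conditions.

Global results are known for particular costs. Moiseev and Sachkov [3] and Sachkov [4] solved the quadratic problem with *prescribed* terminal heading, from which the free-heading problem differs by a further minimization. Souères et al. [5] and Dmitruk and Samylovskiy [6] solved the free-heading minimum-time problem for the Reeds–Shepp car. Balkcom and Mason [7] found the time-optimal trajectories of a differential drive, and Furtuna and Balkcom [8] described the structure of the fastest trajectories for polygonal control sets. For general convex control sets, Ardentov et al. [10] described the extremals using the convex trigonometry of Lokutsievskiy [9]. That parametrization is used below.

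At constant velocity the extremals are Euler elasticae. Wang et al. [11] obtained a necessary condition by reflection when the speed and final time are prescribed, and their argument is used in Section 4. Miura and Wheeler [12] proved minimality of elasticae with nonconstant monotone curvature when both ends are clamped and the length is fixed. Neither work optimizes the speed.

The contributions of this paper are:

1. A necessary and sufficient condition for global optimality, and the exact number of optimal paths, for all costs satisfying Assumption (A) below. To my knowledge, no optimal synthesis was previously available for this class, or for the energy-time cost with wheel speed limits.
2. One scalar equation with a known bracket, every root of which gives a globally optimal path.
3. The global solution of the constant-velocity problem of [1] for every target.

Section 2 derives the extremals and the scalar equation. Section 3 proves global optimality and specializes the result to the cost of [1]. Section 4 treats constant linear velocity. Two calculations are deferred to the appendices.

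## 2. Problem Formulation

The robot obeys

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \tag{1}$$

with integrable control $\mathbf u=(v,\omega)$. It starts at $x=y=\theta=0$ and must reach the point $(x_f,y_f)=r(\cos\alpha,\sin\alpha)$, where $r>0$. The terminal heading and the final time $T_f$ are free. The cost is

$$J=\int_0^{T_f}L(v,\omega)\,dt. \tag{2}$$

**Assumption (A).** The function $L:\mathbb R^2\to(0,+\infty]$ is convex, lower semicontinuous, finite near the origin and even in each variable. Moreover $L(\mathbf u)/|\mathbf u|\to\infty$ as $|\mathbf u|\to\infty$.

The value $+\infty$ encodes input bounds. The cost of [1] is

$$L=(1-\mu)+\tfrac{\mu}{2}(v^2+\omega^2),\qquad 0<\mu<1. \tag{3}$$

The timing of a maneuver can be separated from its *path*, by which we mean its trajectory up to reparametrization. Define

$$N(\mathbf u)=\inf_{k>0}\frac{L(k\mathbf u)}{k},\qquad \mathcal C=\{\mathbf u:L(\mathbf u)=N(\mathbf u)\}.$$

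By (A), the infimum is attained and positive for $\mathbf u\ne0$, and $N$ is a norm that is even in each variable. The set $\mathcal C$ is compact, avoids the origin and meets every ray from the origin.

We have $J\ge\int N(\mathbf u)\,dt$, with equality exactly when $\mathbf u\in\mathcal C$ almost everywhere. The right side depends only on the path, and every path can be traversed with $\mathbf u\in\mathcal C$. Hence the optimal maneuvers are the paths of least $N$-length, traversed with $\mathbf u\in\mathcal C$. If $L$ is strictly convex or constant on its domain, each ray meets $\mathcal C$ once, and this timing is unique.

Multiplying $L$ by a constant, we assume $N(1,0)=1$. Put

$$U=\{N\le1\},\qquad h(a,b)=\max_{(v,\omega)\in U}(av+b\omega).$$

By symmetry, $h(a,0)=|a|\le h(a,b)$, and every maximizer satisfies $av\ge0$ and $b\omega\ge0$.

### 2.1 First Formulation: the Hamiltonian

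Let $(X,Y)$ be the position of the target in the frame of the robot. Thus $X=0$ means that the target lies on the line of the wheel axle. Let $s$ be $N$-length measured *backwards* from the end of the maneuver. Then

$$X'=v-\omega Y,\qquad Y'=\omega X,\qquad (v,\omega)\in U. \tag{4}$$

The task is to steer (4) from the origin to $(x_f,y_f)$ in the least time $s_f$. A minimizer exists by Filippov's theorem and satisfies the maximum principle [13].

The costate of (4) rotates at rate $\omega$, so it can be normalized to $(\cos\psi,\sin\psi)$. Define $\xi$ and $\eta$ by

$$X=\xi\cos\psi+\eta\sin\psi,\qquad Y=\xi\sin\psi-\eta\cos\psi. \tag{5}$$

As in [7], $\eta$ is the signed distance of the robot from a fixed line. The maximum principle reads

$$\psi'=\omega,\quad \xi'=v\cos\psi,\quad \eta'=v\sin\psi,\quad v\cos\psi+\omega\eta=h(\cos\psi,\eta)=c, \tag{6}$$

where $c$ is constant and $\xi(0)=\eta(0)=0$. A path satisfying (6) is called an *extremal*. If $c=0$, then (6) forces $v=\omega=0$, which is impossible. Therefore $c=|\cos\psi(0)|\in(0,1]$.

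Parametrize the curve $h=1$ counterclockwise as $(a(\sigma),b(\sigma))$, starting from $(1,0)$, with $\sigma$ equal to twice the swept area. Let $\Pi$ be the area of $\{h\le1\}$. Then $a(\Pi/2)=0$ and $(a,b)(\Pi)=(-1,0)$. We use two facts from [9] and [10, Section 1.2].

* The functions $a,b$ are Lipschitz. Except at countably many $\sigma$, the maximizer $(v(\sigma),\omega(\sigma))$ of $av+b\omega$ over $U$ is unique, and

$$\frac{da}{d\sigma}=-\omega,\qquad \frac{db}{d\sigma}=v,\qquad av+b\omega=1. \tag{7}$$

 At every $\sigma$, (7) holds for the one-sided derivatives with the one-sided limits $(v_\pm,\omega_\pm)$.

* If a Lipschitz curve avoiding the origin is written as $(p_1,p_2)=c\,(a(\sigma),b(\sigma))$, with $c>0$ possibly varying, then

$$c^2\sigma'=p_1p_2'-p_2p_1'. \tag{8}$$

The maximizer moves counterclockwise along $\partial U$, starting from $(v_+,\omega_+)(0)=(1,\omega_0)$ for some $\omega_0\ge0$. By symmetry, on $(0,\Pi/2)$ both components are nonnegative, $v$ is nonincreasing and $\omega$ is nondecreasing. On $(\Pi/2,\Pi)$ we have $v\le0\le\omega$.

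Along an extremal, write $(\cos\psi,\eta)=c\,(a(\sigma),b(\sigma))$. Equations (6) and (8) give $\sigma'=\sin\psi/c$. This leads to the quadratures

$$\boxed{\ \Xi(c,\sigma)=c^2\int_0^\sigma\frac{av}{S},\qquad \mathcal T(c,\sigma)=c\int_0^\sigma\frac1S,\qquad S=\sqrt{1-c^2a^2}\ } \tag{9}$$

for $0<c\le1$ and $0<\sigma<\Pi$.

Both are finite for $c<1$. For $c=1$ they are either both finite for all such $\sigma$ or both infinite for all such $\sigma$, because $av\to1$ as $\sigma\downarrow0$. In the finite case $|a|<1$ on $(0,\Pi)$, and by symmetry both integrals remain bounded as $\sigma\uparrow\Pi$. Monotone convergence shows that $\Xi$ is continuous with values in $(0,\infty]$.

Let $\ell\ge0$ satisfy $(1-c)\ell=0$, and suppose $\Xi(c,\sigma_f)<\infty$. The *basic arc* with parameters $(c,\sigma_f,\ell)$ uses the control $(1,0)$ for $0\le s\le\ell$. It then uses $(v(\sigma),\omega(\sigma))$ for $0<\sigma\le\sigma_f$, with

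$$s=\ell+\mathcal T(c,\sigma),\quad \psi=\arccos(ca(\sigma)),\quad \xi=\ell+\Xi(c,\sigma),\quad \eta=cb(\sigma). \tag{10}$$

Differentiating (10) shows that a basic arc is an extremal.

**Lemma 1.**

(a) *If a basic arc is prolonged to all $\sigma<\Pi$, then $X$ has exactly one zero with $s>0$. Before that zero, $X>0$ and $Y$ is nondecreasing.*

(b) *Consider an extremal on which $X\ge0$ and $\omega$ is not almost everywhere zero. It is a basic arc, or the image of one under $(Y,\omega)\mapsto(-Y,-\omega)$.*

*Proof.* (a) By (5), $X>0$ for $s>0$ as long as $\sigma\le\Pi/2$. For $\sigma>\Pi/2$, (5) gives $Y>0$, so $X'=v-\omega Y<0$. As $\sigma\uparrow\Pi$, $X$ tends to $-c\xi<0$. Finally, $Y'=\omega X\ge0$ while $X\ge0$.

(b) If $\cos\psi(0)=-c$, then $v$ is close to $-1$ for small $s$, and $X$ becomes negative. So we may take $\sigma(0)=0$ and $|\psi(0)|<\pi/2$. Since $\xi'=v\cos\psi$ is nonnegative and initially positive, $\xi>0$ for $s>0$.

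If $c<1$, then $\sin\psi$ never vanishes, and we put $\ell=0$. If $c=1$, let $[0,\ell]$ be the maximal initial interval on which $\psi=0$. There $\eta=0$ and the control is $(1,0)$, so $\ell<s_f$. Just after $\ell$ we have $v>0$ and

$$(\eta\psi)'=v\psi\sin\psi+\eta\omega\ge v\psi\sin\psi\ge0.$$

By the maximality of $\ell$, it follows that $\eta\psi>0$ just after $\ell$.

In both cases, after reflecting if necessary, $0<\psi<\pi$ on a maximal interval $(\ell,\bar s)\subset(\ell,s_f)$. There $\sigma$ is strictly increasing. It cannot reach $\Pi$ at any $s\le\bar s$, since this would give $X=-c\xi<0$. Hence $\eta>0$ and $\psi'=\omega\ge0$ on this interval. Also $\psi(\bar s)\neq\pi$, since otherwise $X=-\xi<0$. Thus $0<\psi(\bar s)<\pi$ and $\bar s=s_f$. Integrating $ds=c\,d\sigma/S$ gives (10). ∎

### 2.2 Second Formulation: a Scalar Equation

Let $x_f\ge0$ and $y_f>0$, so that $0<\alpha\le\pi/2$. A basic arc ends with $\xi>0$ and $\eta>0$. By (5), it ends at $(x_f,y_f)$ exactly when

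$$\xi=r\cos\beta,\qquad \eta=r\sin\beta,\qquad \psi=\alpha+\beta$$

at $s=s_f$, for some $\beta\in(0,\pi/2)$.

For every $\beta$ in this interval, define $c(\beta)>0$ and $\sigma(\beta)\in(0,\Pi)$ by

$$\big(\cos(\alpha+\beta),\ r\sin\beta\big)=c\,\big(a(\sigma),b(\sigma)\big). \tag{11}$$

Then set

$$\boxed{\ R(\beta)=\Xi(\min\{c,1\},\sigma)-r\cos\beta,\qquad \Phi(\beta)=\max\{c-1,\ R(\beta)\}.\ } \tag{12}$$

The function $\Phi$ is continuous with values in $(-\infty,\infty]$. It vanishes exactly when $c\le1$, $R\le0$ and $(1-c)R=0$. Its zeros therefore correspond to the basic arcs that end at $(x_f,y_f)$, with $\sigma_f=\sigma(\beta)$ and $\ell=-R(\beta)$.

One curve of targets needs separate treatment. Let

$$\Gamma=\{\omega_0^{-1}(\sin\vartheta,\ 1-\cos\vartheta):0<\vartheta\le\pi/2\}$$

if $\omega_0>0$, and let $\Gamma$ be empty if $\omega_0=0$. The following lemma is the main step, and it is proved in Appendix A.

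**Lemma 2.** *Suppose $x_f\ge0$, $y_f>0$ and $(x_f,y_f)\notin\Gamma$. Then $\Phi$ is negative immediately to the left of each of its zeros, and positive immediately to the right.*

## 3. Results

### 3.1 Optimal Control

**Theorem 1.** *Let $L$ satisfy (A), normalized by $N(1,0)=1$, and let $(x_f,y_f)\ne(0,0)$.*

(i) *An extremal path is globally optimal if and only if $X(s)\ne0$ for $0<s<s_f$.*

(ii) *There is exactly one optimal path if $x_f\ne0$, and there are exactly two if $x_f=0$. Along an optimal path, $\omega$ does not change sign and $v$ changes sign at most once. If $L$ is strictly convex or constant on its domain, each optimal path has exactly one optimal timing.*

(iii) *If $x_f\ge0$ and $y_f>0$, then $\Phi$ is negative near $0$ and positive near $\pi/2$. Every zero gives an optimal path through (10), and the minimum cost is $\ell+\mathcal T(c,\sigma_f)$. The zero is unique if $(x_f,y_f)\notin\Gamma$. The other quadrants follow by reflection. If $y_f=0$, the optimal path is straight.*

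*Proof.* If $y_f=0$, then $s_f\ge\int|v|\,ds\ge r$, with equality throughout only for straight motion. We assume $y_f\neq0$ until the last step.

*Folding.* Given a solution of (4), let $\epsilon_1,\epsilon_2$ be the signs of $X,Y$, taken to be $+1$ at zero. Then $(|X|,|Y|)$ solves (4) almost everywhere with the control $(\epsilon_1v,\epsilon_1\epsilon_2\omega)\in U$. The same formula with constant signs shows that the reflections in the two axes are symmetries.

We may therefore take $x_f\ge0$ and $y_f>0$. Folding any minimizer gives a minimizer contained in the closed first quadrant. By Lemma 1, every such minimizer is a basic arc. In particular, $\Phi$ has a zero.

*Targets outside $\Gamma$.* By Lemma 2, $\Phi$ is positive immediately after any zero. If there were a later zero, the first one would be approached through positive values, which Lemma 2 excludes. So the zero is unique, $\Phi$ is negative before it, and $\Phi$ is positive after it. The corresponding basic arc is the only minimizer in the first quadrant.

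*Targets on $\Gamma$.* Here $x_f>0$. Take any zero of $\Phi$. By Lemma 1(a), its basic arc can be prolonged to a point with $0<X<x_f$ and $Y\ge y_f$. That point is not on $\Gamma$, because both coordinates increase along $\Gamma$. The prolonged arc is therefore the only first-quadrant minimizer for that point.

Take any first-quadrant minimizer for $(x_f,y_f)$ and follow it by the added piece. The result is no longer than the prolonged arc, so the two coincide. Thus every zero gives the same path, which is the only minimizer in the first quadrant.

For the signs, note that as $\beta\downarrow0$ we have $c\to\cos\alpha\in(0,1)$, $\sigma\to0$ and $R\to-r$. As $\beta\uparrow\pi/2$, the term $r\cos\beta$ tends to zero while $\Xi$ stays bounded away from zero. This proves (iii).

*Unfolding.* Every minimizer folds onto the basic arc just found. By Lemma 1(a), $|X|>0$ on $(0,s_f)$ and $|Y|$ is nondecreasing. So $Y$ has the sign of $y_f$ wherever it is nonzero, and $X$ has a constant sign. That sign is determined when $x_f\ne0$, and both signs occur when $x_f=0$. Where $X\ne0$, (4) determines the control from $(X,Y)$. The sign properties of the control are those of a basic arc, and the timing was settled in Section 2. This proves (ii) and the necessity in (i).

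*Sufficiency in (i).* After a reflection, $X>0$ on $(0,s_f)$. If $\omega=0$ almost everywhere, (6) gives $v=1$, and the path is straight and optimal. Otherwise, by Lemma 1(b), the path is a basic arc up to reflection. Its endpoint has $X\geq 0$ and $Y=\int\omega X\,ds>0$, so it is optimal by (iii). ∎

Consequently, bisection of $\Phi$ on $(0,\pi/2)$ converges to a value of $\beta$ that gives a global minimizer. No initial guess and no comparison of candidates is needed.

The test in (i) cannot be omitted. Every basic arc prolonged past the zero of $X$ still satisfies the maximum principle, but is not optimal.

### 3.2 Quadratic Cost and Wheel Speed Limits

For the cost (3), the norm before normalization is $N=\sqrt{2\mu(1-\mu)}\,|\mathbf u|$. The set $\mathcal C$ is the circle of radius $\sqrt{2(1-\mu)/\mu}$ found in [1]. After normalization, $a=v=\cos\sigma$ and $b=\omega=\sin\sigma$. Hence $\Gamma$ is empty and $\Xi(1,\sigma)=\infty$.

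By Theorem 1, for $x_f\ge0$ and $y_f>0$ the equation

$$\boxed{\ c^2\int_0^{\sigma}\frac{\cos^2\varphi\,d\varphi}{\sqrt{1-c^2\cos^2\varphi}}=r\cos\beta,\qquad ce^{i\sigma}=\cos(\alpha+\beta)+i\,r\sin\beta\ } \tag{13}$$

has exactly one solution $\beta\in(0,\pi/2)$ with $c<1$ and $0<\sigma<\pi$. This solution is globally optimal. The parameters of [1] are

$$Q=2c^2,\qquad T_f=\sqrt{\frac{\mu}{2(1-\mu)}}\;\mathcal T(c,\sigma).$$

Kim and Singh observed that the robot first backs up for some targets, and they identified the transition by the vanishing of the initial velocity. The full region can now be determined.

A reversal occurs exactly when $\sigma_f>\pi/2$, that is, when $\alpha+\beta>\pi/2$. This always holds if $x_f=0$. If $x_f>0$, it is equivalent to $\Phi(\pi/2-\alpha)<0$. At that argument, $c=x_f$, $\sigma=\pi/2$ and $r\cos\beta=y_f$. Let $\mathcal K(m)$ and $\mathcal E(m)$ be the complete elliptic integrals with parameter $m$. The optimal maneuver for (3) then contains a reversal if and only if

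$$\boxed{\ |x_f|<1\quad\text{and}\quad |y_f|>\mathcal K(x_f^2)-\mathcal E(x_f^2).\ } \tag{14}$$

Wheel speed limits have the form $|v|+d|\omega|\le v_{\max}$, where $2d$ is the distance between the wheels. Setting (3) equal to $+\infty$ outside this set preserves (A), so Theorem 1 applies and the timing is unique. On each ray, $\mathcal C$ now consists of the point of the control circle or the point of the limit boundary, whichever is nearer the origin. With these limits, the minimum-time case $\mu=0$ is covered too. Friction terms proportional to $|v+d\omega|+|v-d\omega|$ may also be added without violating (A).

## 4. Fixed Linear Velocity Robots

In this section the cost is (3), without normalization or input bounds. As in [1], the linear velocity is a constant $v_c>0$ that is chosen as part of the optimization.

Put $D=v_cT_f$, $\tau=t/T_f$ and $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Then $J=(1-\mu)T_f+\mu W/(2T_f)$, where

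$$W=D^2+\int_0^1\theta_\tau^2\,d\tau,\qquad D\mathbf q=(x_f,y_f),\qquad \mathbf q=\int_0^1\mathbf e(\theta)\,d\tau,\qquad\theta(0)=0. \tag{15}$$

Minimizing over $T_f$ gives

$$T_f=\sqrt{\frac{\mu W}{2(1-\mu)}},\qquad J=\sqrt{2\mu(1-\mu)W},\qquad v_c=\frac D{T_f}. \tag{16}$$

It remains to minimize $W$. Along a minimizing sequence, $D\ge r$ is bounded and $\theta$ is bounded in $H^1$, so a minimizer exists. If $\alpha=0$, straight motion is the only minimizer, since $W\ge r^2$ with equality only in that case. By symmetry we take $0<\alpha\le\pi$.

The constraint in (15) is regular. Indeed, a nonzero vector annihilating the range of its derivative would be orthogonal to $\mathbf q$ and parallel to every $\mathbf e(\theta(\tau))$, which is impossible since $\mathbf q\ne0$. The multiplier rule therefore gives $\Lambda\in\mathbb R^2$ with

$$\theta_{\tau\tau}=-\Lambda\cdot\mathbf e'(\theta),\qquad \theta_\tau(1)=0,\qquad \Lambda\cdot\mathbf q=D^2. \tag{17}$$

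In particular, minimizers are analytic and $\Lambda\ne0$.

Write $\Lambda=s_f^2\,\mathbf e(\phi)$ with $s_f>0$, and put $s=s_f(1-\tau)$ and $\psi(s)=\phi-\theta(\tau)$. The differential equation in (17) becomes

$$\psi'=\eta,\quad\eta'=\sin\psi,\quad\xi'=\cos\psi,\qquad \psi(0)=\gamma,\quad\eta(0)=\xi(0)=0, \tag{18}$$

where $\xi$ and $\eta$ are defined by these equations. The last condition in (17) becomes $D^2=s_f\,\xi(s_f)$. In the frame of the robot, the target is at $(D/s_f)(X,Y)$, with $X,Y$ given by (5). These satisfy $X'=1-\eta Y$ and $Y'=\eta X$.

For $0<\gamma<\pi$, put $m=\cos^2(\gamma/2)$ and $\mathcal K=\mathcal K(m)$. Then

$$\psi=\pi+2\arcsin\big(\sqrt m\,\operatorname{sn}(s-\mathcal K,m)\big),\qquad \eta^2=2(\cos\gamma-\cos\psi). \tag{19}$$

Thus $\psi$ increases from $\gamma$ to $2\pi-\gamma$ on $[0,2\mathcal K]$ and returns to $\pi$ at $3\mathcal K$. For $\gamma<\pi/2$, let $s_1(\gamma)<2\mathcal K$ be the first time at which $\psi=3\pi/2$. Define the open set

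$$\mathcal D=\{(\gamma,s_f):0<\gamma<\pi/2,\ \ 0<s_f<s_1(\gamma),\ \ \xi(s_f)>0\}.$$

Each point of $\mathcal D$ gives a solution of (17), namely

$$\theta(\tau)=\psi(s_f)-\psi(s_f(1-\tau)),\qquad D^2=s_f\xi(s_f),\qquad W=s_f\big(2s_f\cos\gamma-\xi(s_f)\big). \tag{20}$$

Its endpoint has polar coordinates

$$\boxed{\ \hat\alpha=\psi-\arctan\frac\eta\xi,\qquad \hat r=\sqrt{\frac{\xi(\xi^2+\eta^2)}{s_f}}\ } \tag{21}$$

with all quantities evaluated at $s_f$. The following estimates are proved in Appendix B.

**Lemma 3.** *At every point of $\mathcal D$:*

(a) *$\partial\hat\alpha/\partial s_f>0$;*

(b) *$\int_0^{s_f}(\chi'^2+\chi^2\cos\psi)\,ds>0$ for every nonzero $\chi\in H^1(0,s_f)$ with $\chi(s_f)=0$.*

**Theorem 2.** *Consider the cost (3) with a constant, freely chosen velocity $v_c>0$. For every $r>0$ and $0<\alpha\le\pi$, the equations $\hat r=r$ and $\hat\alpha=\alpha$ have exactly one solution in $\mathcal D$. The maneuver given by (20) and (16) is globally optimal. It is the only optimal maneuver if $\alpha<\pi$. If $\alpha=\pi$, its mirror image is the only other one.*

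*If $v_c$ may have either sign, the optimal maneuver is unique for $x_f\ne0$, and $v_c$ has the sign of $x_f$. For $x_f=0$ there are exactly two.*

*Proof.* **Step 1: minimizers come from $\mathcal D$.** Since $\alpha>0$, a minimizer has nonconstant $\theta$. After changing $\phi$ by a multiple of $2\pi$ and reflecting in the $x$-axis if necessary, we have $0<\gamma<\pi$. Since $\xi(s_f)>0$ and $\cos\psi\le\cos\gamma$, in fact $\gamma<\pi/2$.

For small $s>0$ we have $Y>0$. Suppose that $Y$ vanishes at an interior time $\tau_0$. As in [11], replace $\theta$ by $2\theta(\tau_0)-\theta$ on $[\tau_0,1]$. This preserves the endpoint and the cost. Both minimizers are analytic and agree on $[0,\tau_0]$, so they coincide. Then $\theta$ is constant, a contradiction.

Hence $Y>0$ on $(0,s_f)$ and $Y(s_f)\ge0$. In particular, the initial reflection was not needed if $\alpha<\pi$.

Since $Y(3\mathcal K)=\eta(3\mathcal K)<0$, we have $s_f<3\mathcal K$. If $s_1\le s_f\le2\mathcal K$, then at $s_f$ we have $\sin\psi<0$, $\cos\psi\ge0$, $\eta\ge0$ and $\xi>0$. By (5) this gives $Y(s_f)<0$, which is impossible.

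Suppose next that $2\mathcal K<s_f<3\mathcal K$. At $s_f$ both $\sin\psi$ and $\eta$ are negative. The inequality $Y\ge0$ forces $\cos\psi>0$, and then $X>0$. Thus $\alpha<\pi/2$. We construct a cheaper maneuver.

Let $\tilde\psi$ be the nondecreasing rearrangement of $\min\{\psi,2\pi-\psi\}$ on $[0,s_f]$. Monotone rearrangement preserves the distribution of a Lipschitz function and does not increase the integral of its squared derivative [14]. Since $\tilde\psi(s_f)=\pi$, the function

$$\tilde\theta(\tau)=\pi-\tilde\psi(s_f(1-\tau))$$

vanishes at $\tau=0$, takes values in $[0,\pi)$, and satisfies $\int\tilde\theta_\tau^2\le\int\theta_\tau^2$.

For $0\le k\le1$ put $\mathbf q_k=\int_0^1\mathbf e(k\tilde\theta)\,d\tau$. Then

$$\mathbf q_1=\frac1{s_f}\Big(-\xi(s_f),\ \int_0^{s_f}|\sin\psi|\,ds\Big).$$

This vector has argument greater than $\pi/2$. Also $|\mathbf q_1|>|\mathbf q|$, because $\sin\psi$ changes sign. Furthermore,

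$$|\mathbf q_k|^2=\iint\cos\big(k(\tilde\theta(\tau)-\tilde\theta(\tau'))\big)\,d\tau\,d\tau'\ge|\mathbf q_1|^2 .$$

Since $\mathbf q_0=(1,0)$, some $\mathbf q_k$ has argument $\alpha$. The length $r/|\mathbf q_k|<D$ and the heading $k\tilde\theta$ then satisfy (15) with a smaller $W$, a contradiction.

Therefore $(\gamma,s_f)\in\mathcal D$. On $\mathcal D$ we have $-\pi/2<\hat\alpha<3\pi/2$, so $\hat\alpha=\alpha$ and $\hat r=r$.

**Step 2: $\hat r$ has no critical point on the curve $\hat\alpha=\alpha$.** On $(0,s_1)$, $\xi$ first increases and then decreases. Each section of $\mathcal D$ at fixed $\gamma$ is therefore an interval. By Lemma 3(a), the set $\{\hat\alpha=\alpha\}$ is a smooth graph $s_f=s_f(\gamma)$ over an open set $\mathcal G\subset(0,\pi/2)$.

Let $\delta$ denote differentiation in $\gamma$ along this graph, at fixed $\tau$. Suppose $\delta\hat r=0$ at some point. Then $\delta(D\mathbf q)=0$, so $\delta\mathbf q=-(\delta D/D)\,\mathbf q$. Differentiating $\Lambda\cdot\mathbf q=D^2$ now gives $\delta\Lambda\cdot\mathbf q=3D\,\delta D$.

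The function $\chi=\delta\theta$ satisfies

$$-\chi_{\tau\tau}+(\Lambda\cdot\mathbf e(\theta))\chi=\delta\Lambda\cdot\mathbf e'(\theta),\qquad\chi(0)=\chi_\tau(1)=0.$$

Multiplying by $\chi$ and integrating yields

$$\int_0^1\big(\chi_\tau^2+s_f^2\chi^2\cos\psi\big)\,d\tau=\delta\Lambda\cdot\delta\mathbf q=-3(\delta D)^2\le0.$$

By Lemma 3(b), $\chi=0$. Then $\delta\Lambda\cdot\mathbf e'(\theta)$ vanishes identically, and $\delta\Lambda=0$ because $\theta$ is not constant. But $\gamma=\phi-\theta(1)$, so $\delta\gamma=0$. This contradicts $\delta\gamma=1$.

**Step 3: $\mathcal G$ is an interval.** Let $\gamma$ tend, within a component of $\mathcal G$, to an endpoint $\gamma_*>0$ of that component. Then $s_f<2\mathcal K$ remains bounded. We claim that $\xi(s_f)\to0$.

Otherwise a subsequence converges to a point $(\gamma_*,s_*)$ at which $\xi>0$. This forces $s_*>0$ and $\gamma_*<\pi/2$. By continuity, $s_*\le s_1(\gamma_*)$ and

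$$\psi(s_*)=\alpha+\arctan(\eta/\xi)<3\pi/2.$$

So $(\gamma_*,s_*)\in\mathcal D$ and $\gamma_*\in\mathcal G$, a contradiction.

Since $\xi^2+\eta^2\le s_f^2$, we have $\hat r^2\le s_f\xi$. Thus $\hat r\to0$ at every positive endpoint of a component. A component with two positive endpoints would contain a maximum of $\hat r$, contrary to Step 2.

Hence $\mathcal G$ is a single interval with left endpoint $0$, and $\hat r$ is strictly decreasing on it. The equations have at most one solution in $\mathcal D$, and Step 1 supplies one. This proves the assertions for $v_c>0$.

**Step 4: velocities of either sign.** By Lemma 3(a), Step 2 and the inverse function theorem, the solution depends smoothly on $\alpha\in(0,\pi]$. Along this family, (17) gives $dW=(2/D)\,\Lambda\cdot d(x_f,y_f)$. At fixed $r$ this reads

$$\frac{\partial W}{\partial\alpha}=2s_f\,\eta(s_f)>0.$$

Also $W>r^2$ for $\alpha>0$. So the minimum cost is strictly increasing in $|\alpha|\in[0,\pi]$.

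Driving backwards to $(x_f,y_f)$ is equivalent to driving forwards to $(-x_f,-y_f)$, whose bearing has absolute value $\pi-|\alpha|$. Comparing the two costs proves the remaining assertions. ∎

## 5. Conclusion

For every cost satisfying (A), a geometric test decides global optimality: the target must stay off the line of the wheel axle at all intermediate times. The optimal path follows from one bracketed scalar equation, including when wheel speed limits are active. For the quadratic cost with constant linear velocity, the optimum follows from two nested monotone equations.

The first result uses the symmetry of the cost between forward and reverse motion and between left and right turns. The second is proved only for the quadratic cost without input bounds. Asymmetric costs and obstacles are not covered.

## Appendix A: Proof of Lemma 2

**Derivative of the residual.** Primes in this appendix denote derivatives in $\beta$. Write $\psi=\alpha+\beta$. Applying (8) to (11) gives

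$$c^2\sigma'=r\cos\beta\cos\psi+r\sin\beta\sin\psi=x_f.$$

Hence $\sigma$ is nondecreasing and of class $C^1$. The function $c=r\sin\beta/b(\sigma)$ is locally Lipschitz and has one-sided derivatives. The formulas below hold for right derivatives with $(v_+,\omega_+)$ and for left derivatives with $(v_-,\omega_-)$.

Differentiating (11) gives

$$ac'-c\omega\sigma'=-\sin\psi,\qquad bc'+cv\sigma'=r\cos\beta .$$

With $av+b\omega=1$, it follows that

$$c'=\omega r\cos\beta-v\sin\psi,\qquad c\,(ac'+\sin\psi)=\omega x_f. \tag{A.1}$$

Suppose $c<1$, so that $S=\sin\psi$, and put $M=c\int_0^\sigma S^{-3}>0$. Direct differentiation gives

$$\frac{\partial}{\partial c}\frac{c^2}{S}=\frac cS+\frac c{S^3},\qquad \frac{\partial}{\partial\sigma}\frac{ab}{S}=\frac{av}{S}-\frac{b\omega}{S^3}.$$

These identities and (7) yield $\partial\Xi/\partial c=M+cab/S$. Using $r\sin\beta=cb$ and then (A.1), we obtain

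$$R'=\Big(M+\frac{cab}{S}\Big)c'+\frac{av\,x_f}{S}+cb=\frac{x_f}{S}+Mc'. \tag{A.2}$$

**Two monotone quantities.** Fix a zero $\beta_*$ of $\Phi$ and its basic arc $(c,\sigma_f,\ell)$. Along this arc, regard

$$G=\omega\xi-vS$$

as a function of $\sigma$. If $c<1$, also define

$$\Delta=\frac XS+MG.$$

By (A.1) and (A.2), the one-sided derivatives at $\beta_*$ are $c'_\pm=G_\pm(\sigma_f)$ and, if $c<1$, $R'_\pm=\Delta_\pm(\sigma_f)$.

Along the arc,

$$\frac{d\xi}{d\sigma}=\frac{c^2av}{S},\qquad\frac{dS}{d\sigma}=\frac{c^2a\omega}{S},\qquad \frac{d}{d\sigma}\frac XS=\frac{d}{d\sigma}\Big(\frac{ca\xi}{S}+cb\Big)=-\frac{cG}{S^3}.$$

The first two formulas give $\omega\,d\xi=v\,dS$. When $c<1$, the third gives $d(X/S)=-G\,dM$. Therefore, as Stieltjes measures,

$$\boxed{\ dG=\xi\,d\omega-S\,dv,\qquad d\Delta=M\,dG.\ } \tag{A.3}$$

On $(0,\Pi/2)$ we have $\xi>0$, $S>0$, $d\omega\ge0$ and $dv\le0$. So these measures are nonnegative there. They have positive mass on every open subinterval on which the control is not constant.

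The initial values are $\Delta(0+)=0$ if $c<1$, and $G(0+)=\omega_0\ell$ if $c=1$.

**Positivity at the zero.** We claim that

$$\Delta_\pm(\sigma_f)>0\ \text{ if } c<1,\qquad G_\pm(\sigma_f)>0\ \text{ if } c=1. \tag{A.4}$$

First consider $\sigma_f>\Pi/2$, or the right limit at $\sigma_f=\Pi/2$. Then $v\le0\le\omega$, and they are not both zero. Hence $G>0$. When $c<1$, the inequality $X=x_f\ge0$ then gives $\Delta>0$.

In the remaining cases $\sigma_f\le\Pi/2$, and (A.3) proves (A.4) unless the control equals $(1,\omega_0)$ throughout $(0,\sigma_f)$. In that event $\omega_0>0$, because $y_f>0$. If $\ell>0$, then $c=1$ and $G\ge\omega_0\ell>0$. If $\ell=0$, the whole path is a circular arc of radius $1/\omega_0$. Its turning angle is at most $\psi(s_f)\le\pi/2$, so the target lies on $\Gamma$, which was excluded. This proves (A.4).

**The sign change.** If $c(\beta_*)<1$, then $\Phi$ has the sign of $R$ near $\beta_*$. Both one-sided derivatives of $R$ are positive at $\beta_*$, which gives the assertion.

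If $c(\beta_*)=1$, both one-sided derivatives of $c$ are positive. So $c>1$ and $\Phi>0$ immediately to the right of $\beta_*$, and $c<1$ immediately to the left.

By (A.1), $c'_-(\beta)\to G_-(\sigma_f)>0$ as $\beta\uparrow\beta_*$. Equation (A.2) then shows that the locally Lipschitz function $R$ is strictly increasing immediately to the left of $\beta_*$. Since $R$ is continuous and $R(\beta_*)\le0$, it is negative there. Hence so is $\Phi$. ∎

## Appendix B: Proof of Lemma 3

(a) Put $\rho^2=\xi^2+\eta^2$. From (18) and (5),

$$(\rho^2)'=2X,\qquad \frac{\partial\hat\alpha}{\partial s_f}=\eta-\frac{Y}{\rho^2}.$$

On $\mathcal D$ we have $\eta>0$. While $\psi\le\pi$,

$$(\eta\rho^2-2Y)'=\rho^2\sin\psi\ge0,$$

so $Y\le\eta\rho^2/2$. If $\pi<\psi<3\pi/2$, then $\xi>0$ gives $Y\le\eta|\cos\psi|$, while (19) gives $\rho^2\ge\eta^2>|\cos\psi|$. In both cases $Y<\eta\rho^2$.

(b) Define

$$w(s)=\sin\psi(s)+\frac{\eta(s)}4\int_0^s\eta^2 .$$

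Differentiating twice with (18) gives

$$w''=w\cos\psi,\qquad w(0)=\sin\gamma,\qquad w'(0)=0.$$

We show that $w>0$ on $[0,s_f]$. This is clear if $s_f\le\mathcal K$, since then $\psi\le\pi$.

Suppose $s_f>\mathcal K$. Because $\xi$ decreases on $[\mathcal K,s_1]$, integration of (19) gives

$$\mathcal K(m)-2\mathcal E(m)=\xi(\mathcal K)>\xi(s_f)>0.$$

The left side is increasing in $m$. The classical bounds $\mathcal K\le\frac\pi2(1-m)^{-1/4}$ and $\mathcal E\ge\frac\pi4(1+\sqrt{1-m})$ show that its value at $m=3/4$ is at most $\pi/\sqrt2-3\pi/4<0$. Hence $m>3/4$, that is, $\cos\gamma>1/2$.

It follows from (19) that $\eta(s_1)>1$ and

$$\int_0^{s_1}\eta^2\,ds=\int_\gamma^{3\pi/2}\eta\,d\psi\ge2\int_0^{\pi/2}\sqrt{1+2\cos t}\,dt\ge\pi+2(\sqrt3-1)>4.$$

Here we used $\sqrt{1+2z}\ge1+(\sqrt3-1)z$ for $0\le z\le1$. Since $\sin\psi(s_1)=-1$, we conclude that $w(s_1)>0$.

The function $\eta$ also solves $\eta''=\eta\cos\psi$. The Wronskian of $w$ and $\eta$ is therefore constant, and

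$$(w/\eta)'=-\frac{\sin^2\gamma}{\eta^2}<0\quad\text{on }(0,s_1].$$

Thus $w>0$ on $[0,s_1]$.

Finally, since $w'(0)=0$ and $\chi(s_f)=0$, Jacobi's identity gives

$$\int_0^{s_f}(\chi'^2+\chi^2\cos\psi)\,ds=\int_0^{s_f}w^2\big((\chi/w)'\big)^2\,ds .$$

The right side vanishes only if $\chi/w$ is constant, and then $\chi=0$. ∎

## References

[1] Y. Kim, T. Singh, Energy-time optimal control of wheeled mobile robots, *J. Franklin Inst.* 359(11) (2022). arXiv:2206.02732.

[2] Y. Kim, T. Singh, Energy optimal path planning for wheeled mobile robots with circular obstacle, *Optim. Control Appl. Methods* 46(2) (2025).

[3] I. Moiseev, Yu. L. Sachkov, Maxwell strata in sub-Riemannian problem on the group of motions of a plane, *ESAIM Control Optim. Calc. Var.* 16 (2010). arXiv:0807.4731.

[4] Yu. L. Sachkov, Cut locus and optimal synthesis in the sub-Riemannian problem on the group of motions of a plane, *ESAIM Control Optim. Calc. Var.* 17 (2011). See also arXiv:0903.0727.

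[5] P. Souères, J.-Y. Fourquet, J.-P. Laumond, Set of reachable positions for a car, *IEEE Trans. Automat. Control* 39 (1994).

[6] A. V. Dmitruk, I. A. Samylovskiy, Optimal synthesis in the Reeds and Shepp problem with a free final direction, *J. Dyn. Control Syst.* 19 (2013).

[7] D. J. Balkcom, M. T. Mason, Time optimal trajectories for bounded velocity differential drive vehicles, *Int. J. Robot. Res.* 21 (2002).

[8] A. A. Furtuna, D. J. Balkcom, Generalizing Dubins curves: minimum-time sequences of body-fixed rotations and translations in the plane, *Int. J. Robot. Res.* 29 (2010).

[9] L. V. Lokutsievskiy, Convex trigonometry with applications to sub-Finsler geometry, *Sb. Math.* 210 (2019). arXiv:1807.08155.

[10] A. A. Ardentov, L. V. Lokutsievskiy, Yu. L. Sachkov, Extremals for a series of sub-Finsler problems with 2-dimensional control via convex trigonometry, *ESAIM Control Optim. Calc. Var.* 27 (2021). arXiv:2004.10194.

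[11] K. Wang, Z. Chen, H. Wang, J. Li, Nonlinear optimal guidance for fixed-time impact on a stationary target, arXiv:2201.02021 (2022).

[12] T. Miura, G. Wheeler, Uniqueness and minimality of Euler's elastica with monotone curvature, arXiv:2402.12771 (2024).

[13] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[14] B. Kawohl, *Rearrangements and Convexity of Level Sets in PDE*, Lecture Notes in Mathematics 1150, Springer, 1985.
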